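# The Value of Energy Forecasts When Harvesting Heats the Transmitter

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study an energy harvesting transmitter that is heated both by transmitting and by admitting energy, and that must stay below a peak temperature. The battery is unlimited, the thermal model is of first order, leakage is linear in the temperature, and there is no processing cost. We ask how much long-run throughput is gained by knowing the energy arrivals in advance. For every stationary arrival process and every signal-to-noise ratio (SNR), perfect knowledge is worth at most an explicit factor $\Gamma(h)<2$ in SNR, where $h$ measures the heat of harvesting relative to that of transmitting. A causal policy that does not know the arrival statistics attains this bound. For each $h$, Poisson arrivals at low SNR show that the factor cannot be reduced. If arrivals are known $w$ thermal time constants ahead, the remaining factor is at most $1+e^{-w}$, which is tight at every SNR as $h\to0$.

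## I. INTRODUCTION

A sensor that warms up while charging has two competing uses for its temperature margin. It can spend the margin on transmission, or keep it in order to accept the next energy arrival. A transmitter that knows when energy will arrive can cool down just in time. One that does not may be too hot when the energy comes, and no battery can recover what it then has to refuse.

Throughput maximization under a peak temperature constraint is studied in [2], and in slotted time in [3]. Reference [1] introduces the heat of harvesting, with a controllable energy intake, as well as temperature dependent leakage. These works assume that all arrivals are known offline. Without harvesting heat, this assumption is immaterial in the long run for ergodic arrivals, since an unlimited battery lets an almost constant power approach the upper bound from Jensen's inequality [4], [5]. Known bounds on the gap between online and offline throughput, such as those in [6], concern finite batteries.

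In this paper, we show that harvesting heat opens a gap even with an unlimited battery, and we find its exact worst-case size. We first construct a causal policy, with or without lookahead, that has a guarantee on every arrival sequence. We then show that Poisson arrivals are extremal among all stationary processes, in the two regimes stated in the abstract.

The closest result we know of is the stationary prophet inequality of [7], which gives a tight factor of two for selling perishable goods under Poisson supply and demand with known rates. The temperature margin is also perishable. Here, however, the arrivals have arbitrary dependence and an unknown law, the reward is concave, and the battery couples the two uses of the margin. The sharp factor is then a function of $h$.

Our policy borrows three ideas. The reduction to ski rental problems by last-in-first-out matching is from [8]; we extend it to a decaying resource and a concave reward. Our power ramp is a fluid form of randomized ski rental [9], which is studied with discounting in [10]. The frame-by-frame price update follows the drift method of [11].

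## II. MODEL AND PROBLEM FORMULATION

We combine the harvesting heat and leakage models of [1]. Energies $E_i>0$ arrive at times $0\le s_1<s_2<\cdots$, finitely many in each bounded interval. The transmitter admits $\alpha_iE_i$, where $\alpha_i\in[0,1]$, and transmits with power $p(t)\ge0$ at rate $\frac12\log(1+p(t)/\sigma^2)$. It starts with an empty battery at the ambient temperature $T_e$, and

$$\frac{dT}{dt}=ap(t)-b(T(t)-T_e)+\sum_i\epsilon_h\alpha_iE_i\,\delta(t-s_i).\tag{1}$$

Up to a known deadline, it must satisfy

$$T(t)\le T_c,\qquad \int_0^t\big[p(\tau)+\epsilon_l(T(\tau)-T_e)\big]d\tau\le\sum_{s_i\le t}\alpha_iE_i.\tag{2}$$

We assume $a,b,\epsilon_h>0$, $T_\delta=T_c-T_e>0$ and $0\le\epsilon_l<b/\epsilon_h$. The last condition says that admitted energy exceeds the leakage caused by admitting it. Logarithms are natural.

From now on, time is measured in units of $1/b$. Define

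$$\theta=\frac{T-T_e}{T_\delta},\quad u=\frac{ap}{bT_\delta},\quad A_i=\frac{\epsilon_hE_i}{T_\delta},\quad y_i=\alpha_iA_i,\quad S=\frac{bT_\delta}{a\sigma^2}.$$

The rate is $r(u)=\frac12\log(1+Su)$, and we call $S$ the SNR. Let $X(t)=\int_0^tu\,d\tau$ and $Y(t)=\sum_{s_i\le t}y_i$. Integrating (1) gives

$$\int_0^t\theta\,d\tau=X(t)+Y(t)-\theta(t).\tag{3}$$

Solving (1) and using (3), the two constraints in (2) become

$$\int_0^te^\tau u(\tau)\,d\tau+\sum_{s_i\le t}e^{s_i}y_i\le e^t,\tag{4}$$

$$hX(t)\le Y(t)+\kappa\theta(t),\tag{5}$$

where

$$h=\frac{\epsilon_h(b+a\epsilon_l)}{a(b-\epsilon_l\epsilon_h)},\qquad \kappa=\frac{\epsilon_l\epsilon_h}{b-\epsilon_l\epsilon_h}.\tag{6}$$

Without leakage, $h=\epsilon_h/a$ and $\kappa=0$.

Let $V_S(I)$ be the optimal offline throughput on an interval $I$, starting with $\theta=0$ and an empty battery. When the marked point process $\{(s_i,A_i)\}$ is stationary, define

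$$C_{\rm off}(S)=\lim_{D\to\infty}\frac1D\,\mathbb E\,V_S([0,D)).$$

**Lemma 1** *This limit exists and is finite.*

**Proof:** By (3), $X(D)\le D+1$, so the ratio is bounded for $D\ge1$. Take blocks of length $L$ separated by idle gaps of length $\Delta$, and a feasible offline policy for each block. Delete the first $\kappa/h$ units of $X$ in each block. This ensures $hX\le Y$ and costs at most $r'(0)\kappa/h$ per block. Then multiply $u$ and $y_i$ by $1-e^{-\Delta}$. By induction, each block starts with $\theta\le e^{-\Delta}$, so the concatenation is feasible. By concavity and stationarity,

$$\liminf_{D\to\infty}\frac{\mathbb EV_S([0,D))}{D}\ge(1-e^{-\Delta})\frac{\mathbb EV_S([0,L))-r'(0)\kappa/h}{L+\Delta}.$$

Take the limit superior in $L$, and then let $\Delta\to\infty$. ∎

A policy has *lookahead* $w\ge0$ if its actions at time $t$ depend on the arrivals only through those in $[0,t+w]$. It may depend on the deadline $D$ and on the arrival law, and it must satisfy (4) and (5) almost surely. Let $C_w(S)$ be the limit inferior, as $D\to\infty$, of the best expected throughput per unit time among such policies. The causal case is $w=0$.

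Our problem is to find the smallest SNR gain $g$ that replaces offline knowledge, that is, for which

$$C_w(gS)\ge C_{\rm off}(S)\quad\text{for all stationary arrivals and all }S>0.\tag{7}$$

To describe the answer, for $q\in(0,1)$ let $x_q$ be the unique root in $(0,1)$ of

$$hx=q\,(1-x^{1/q}),\tag{8}$$

and define

$$\Gamma(h)=\sup_{0<q<1}\frac{(q+h)x_q}{q}=1+\sup_{0<q<1}\big(x_q-x_q^{1/q}\big).\tag{9}$$

Theorems 1 and 2 show that, for $w=0$, the smallest gain is exactly $\Gamma(h)$.

**Lemma 2** *We have $1<\Gamma(h)\le\frac{2+h}{1+h}$. As $h\to0$, $x_{h/(1+h)}\to1$ and $\Gamma(h)\to2$. As $h\to\infty$, $h(\Gamma(h)-1)\to1$.*

**Proof:** Bernoulli's inequality gives $q(1-x^{1/q})\le1-x$, so $x_q\le1/(1+h)$. Together with $0<x_q^{1/q}<x_q$, this gives the bounds. For $q=h/(1+h)$, (8) reads $(1+h)x=1-x^{1+1/h}$. This forces $x\to1$ as $h\to0$, and hence $\Gamma(h)\ge(2+h)x\to2$. For fixed $q$ and $h\to\infty$, (8) gives $hx_q\to q$ and $hx_q^{1/q}\to0$. The last claim follows by letting $q\uparrow1$ and using the upper bound. ∎

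## III. A UNIVERSAL POLICY: ACHIEVING (7)

In this section, we prove two scalar lemmas, construct a policy for one frame with a fixed price of energy, and then join the frames.

### A. The Power Ramp

For $c\in[0,1]$ and $q\in(0,1)$, define

$$\psi(c,q)=\inf_{0<x\le1}\frac{q(1-c+cx^{1/q})}{x}=\begin{cases}c^q\left(\dfrac{q(1-c)}{1-q}\right)^{1-q},&q<c,\\[2mm] q,&q\ge c.\end{cases}\tag{10}$$

For $q<c<1$, the minimizer satisfies $x^{1/q}=\frac{q(1-c)}{c(1-q)}$.

**Lemma 3** *Let $\rho=1/\Gamma(h)$. There is a $c\in[\rho,1]$ such that $\rho(q+h)-ch\le\psi(c,q)$ for all $q\in(0,1)$.*

**Proof:** Let $f(c,q)=(\psi(c,q)+ch)/(q+h)$. Since $\psi\le q$, we have $f\le1$. Taking $x=x_q$ in (10) gives $\psi+ch\le q/x_q$. Equality holds for the $c\in(q,1)$ that makes $x_q$ the minimizer. Hence $\inf_q\max_cf=\rho$.

Sion's theorem [12] gives $\max_c\inf_qf=\inf_q\max_cf$ if the domains are convex, that of $c$ is compact, and $f$ is continuous in each variable, quasi-concave in $c$ and quasi-convex in $q$. Continuity and concavity in $c$ follow from (10). For $c\in\{0,1\}$, $f$ is monotone in $q$.

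Now fix $c\in(0,1)$. For $q<c$, put $\ell=\log\frac{c(1-q)}{q(1-c)}>0$. Differentiating in $q$,

$$\frac{\psi'}{\psi}=\ell+\frac1q,\qquad \frac{\psi''}{\psi}=\Big(\ell+\frac1q\Big)^2-\frac1{q^2(1-q)}.$$

Thus $\psi''$ has the sign of $\ell-\big((1-q)^{-1/2}-1\big)/q$. The subtracted term is a power series with positive coefficients, so this expression decreases from $+\infty$ to a negative value. Hence $\psi'$ increases up to some $q_0<c$, decreases to $\psi'(c)=1$, and then equals $1$.

For $\beta\le1$, $\psi'-\beta$ therefore changes sign at most once, from negative to positive. So $\{q:f\le\beta\}=\{q:\psi-\beta q\le(\beta-c)h\}$ is an interval, which proves quasi-convexity. Sion's theorem now gives a $c$ with $f(c,q)\ge\rho$ for all $q$. Letting $q\to0$ shows that $c\ge\rho$. ∎

Consider a unit of temperature margin that decays as $e^{-s}$ while it waits for an arrival. We describe its use by a measure $dG$ on $[0,\infty)$, and write

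$$G(s)=\int_{[0,s)}dG,\qquad F(s)=\int_{[0,s)}e^{s'}dG(s'),$$

with $G(s)=F(s)=0$ for $s\le0$. By age $s$, an amount $G(s)$ has been spent on transmission and $e^{-s}(1-F(s))$ remains.

**Lemma 4** *Let $c,\gamma\in(0,1]$ and $\mu>0$. If $\mu<c$, assume that $\mu\gamma\le\psi(c,\mu)$. Then there is a $G$ with $G(\infty)=\gamma$, $F(\infty)\le1$, and*

$$\mu G(s)+e^{-s}(1-F(s))\ge ce^{-s}\ \ \text{for all real } s,\qquad \int_0^\infty\mu(\gamma-G(s))\,ds\le1.\tag{11}$$

**Proof:** The first inequality is trivial for $s\le0$. If $\mu\gamma+1-\gamma\ge c$, take $G(s)=\gamma$ for $s>0$; all claims are then immediate.

Otherwise $\mu<c$, and $\psi(c,\mu)>0$ forces $c<1$. Put $\gamma_0=\frac{1-c}{1-\mu}\in(0,\gamma)$ and $\nu=\frac\mu{1-\mu}$, and take

$$G(s)=\min\{\gamma,\gamma_0e^{\nu s}\},\qquad s>0.$$

Let $s^*$ solve $\gamma_0e^{\nu s^*}=\gamma$. Integration gives $F(s)=1-c+\mu e^sG(s)$ on $(0,s^*]$, and $F$ is constant afterwards. This proves the first inequality in (11). The assumption reads

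$$\mu\gamma\le c^\mu(\mu\gamma_0)^{1-\mu}=c^\mu(\mu\gamma)^{1-\mu}e^{-\mu s^*},$$

that is, $\mu\gamma\le ce^{-s^*}$. Hence $F(\infty)=1-c+\mu\gamma e^{s^*}\le1$, and the integral in (11) is at most $\mu\gamma s^*\le s^*e^{-s^*}\le1$. ∎

### B. Single Frame

Fix a frame $[0,L)$ and an energy price $\lambda>0$, and consider only the arrivals in this frame. The policy has two versions.

- **Version A:** $\rho=1/\Gamma(he^w)$, and $c$ is given by Lemma 3 with $he^w$ in place of $h$.
- **Version B:** $\rho=c=1/(1+e^{-w})$.

For each power layer $k\in[0,1]$, define

$$\mu_k=\frac{r'(\rho k)}\lambda-h,\qquad n_k=\Big(\frac{\rho\, r'(\rho k)}\lambda-ch\Big)^+=\big(\rho\mu_k-(c-\rho)h\big)^+.\tag{12}$$

Note that $n_k$ is non-increasing in $k$.

*Matching.* We divide the growth of the right side of (4) into *cells* $(\tau,k)\in[0,L)\times[0,1]$. A cell has *weight* $e^\tau d\tau\,dk$ and *cost* $n_ke^{-\tau}$.

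The arrivals claim cells in chronological order. A cell is eligible for arrival $i$ if it is still unclaimed, $\tau<s_i$, and its cost is at most $ce^{-s_i}$. The arrival claims eligible cells in order of increasing cost, with ties broken by $\tau$, until it has weight $A_ie^{s_i}$ or none remain. Call the claimed set $Q_i$.

If the weight $A_ie^{s_i}$ is reached, let $z_i$ be the supremum of the costs in $Q_i$. Otherwise let $z_i=ce^{-s_i}$. In both cases:

- $z_i\le ce^{-s_i}$;
- cells in $Q_i$ cost at most $z_i$;
- cells with $\tau<s_i$ that are unclaimed after arrival $i$ cost at least $z_i$.

Put $R(\tau,k)=s_i-\tau$ on $Q_i$, and $R=\infty$ on cells that are never claimed. Define

$$\Omega=\int_0^1\!\!\int_0^L\max\{ce^{-R(\tau,k)},n_k\}\,d\tau\,dk.$$

The integrand equals $ce^{-R}$ on claimed cells and $n_k$ on the others. Although the matching is causal, it bounds every offline policy.

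**Lemma 5** *If $u^*\ge0$ and $y_i^*\in[0,A_i]$ satisfy (4) on the frame, then*

$$\int_0^L\Big[\frac{r(\rho u^*)}\lambda-chu^*\Big]dt+c\sum_iy_i^*\le\Omega+\max\{c,n_1\}.\tag{13}$$

**Proof:** Let $Z(t)$ be the largest of $n_1e^{-t}$ and the numbers $z_j$ with $s_j\ge t$. Let $\pi(t)=e^tZ(t)$. Since $Z$ is non-negative and non-increasing, integrating (4) over its level sets gives

$$\int_0^L\pi u^*dt+\sum_i\pi(s_i)y_i^*\le Z(0)+\int_0^L\pi\,dt.$$

The derivative of $u\mapsto r(\rho u)/\lambda-chu$ is at most $n_k$ at $u=k\le1$, and at most $n_1\le\pi$ for $u>1$. Hence

$$\frac{r(\rho u^*)}\lambda-chu^*\le\pi u^*+\int_0^1(n_k-\pi)^+dk.$$

Also, $cy_i^*\le\pi(s_i)y_i^*+A_i(c-\pi(s_i))^+$. The left side of (13) is therefore at most

$$Z(0)+\iint\max\{n_k,e^\tau Z(\tau)\}\,d\tau\,dk+\sum_iA_ie^{s_i}\big(ce^{-s_i}-Z(s_i)\big)^+.\tag{14}$$

If the $i$th summand is positive, then $z_i<ce^{-s_i}$, so $Q_i$ has weight $A_ie^{s_i}$. Every summand thus equals $\iint_{Q_i}e^\tau(ce^{-s_i}-Z(s_i))^+d\tau\,dk$. We now add up the contributions of each cell to (14), ignoring the null set on which $\tau$ is an arrival time.

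A cell that is never claimed costs at least $n_1e^{-\tau}$, and at least $z_j$ for all $s_j>\tau$. Hence $e^\tau Z(\tau)\le n_k$, and the cell contributes $n_k$.

For a cell in $Q_i$, we have $n_1e^{-\tau}\le n_ke^{-\tau}\le z_i$. We also have $z_j\le n_ke^{-\tau}$ whenever $\tau<s_j<s_i$. Consequently,

$$n_ke^{-\tau}\le Z(\tau)=Z(s_i)=\max_{j\ge i}z_j\le ce^{-s_i}.$$

The cell contributes $e^\tau Z(\tau)+e^\tau(ce^{-s_i}-Z(s_i))=ce^{-R}$.

Thus (14) equals $Z(0)+\Omega$, and $Z(0)\le\max\{c,n_1\}$. ∎

*Power and intake.* If $n_k=0$, put $G_k=0$. Otherwise, (12) gives $\mu_k>0$ and $\gamma_k=n_k/\mu_k\in(0,\rho]$, and we choose $G_k$ as follows.

- In Version A, apply Lemma 4 with $\mu=\mu_ke^w$ and $\gamma=\gamma_k$. Its assumption holds by Lemma 3, because $\mu\gamma=\rho(\mu+he^w)-che^w$.
- In Version B, $\gamma_k=\rho$, and we take $G_k(s)=\rho$ for $s>0$.

Each cell is spent according to $G_k$ until its claim becomes visible. The remainder is used to admit energy. Formally,

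$$u(t)=\int_0^1u_k(t)\,dk,\qquad u_k(t)=\int_{[0,t]}\mathbf 1\{R(t-s,k)>s+w\}\,dG_k(s),\tag{15}$$

$$y_i=\iint_{Q_i}e^{-R}\big(1-F_k(R-w)\big)\,d\tau\,dk.\tag{16}$$

**Lemma 6** *This policy has lookahead $w$, and it satisfies $0\le u_k\le\rho$, $0\le y_i\le A_i$ and $\sum_iy_i\le L$. It keeps $\theta\le1$ from any initial temperature in $[0,1]$.*

**Proof:** The indicator in (15) says that the cell is unclaimed at time $t+w$, and $Q_i$ is known at time $s_i$. This gives the lookahead. The bounds follow from $G_k\le\rho$, $0\le F_k\le1$ and $\iint_{Q_i}e^\tau\le A_ie^{s_i}$, and from the fact that the sets $Q_i$ are disjoint.

By Fubini's theorem, the left side of (4) is at most

$$\int_0^1\!\!\int_0^te^\tau\big[F_k(R-w)+1-F_k(R-w)\big]d\tau\,dk=e^t-1.$$

The policy therefore adds at most $1-e^{-t}$ to $\theta(t)$. The initial temperature adds at most $e^{-t}$. ∎

**Lemma 7** *Let $N=\sum_iy_i-h\int_0^Lu\,dt$. In both versions, and for every arrival sequence,*

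$$\int_0^Lr(u)\,dt+\lambda N\ge V_{\rho S}([0,L))-\lambda(\kappa+2)-r'(0).\tag{17}$$

**Proof:** Since $\int_0^ku_j\,dj\le\rho k$ and $r'$ is decreasing,

$$r(u)=\int_0^1r'\Big(\int_0^ku_j\,dj\Big)u_k\,dk\ge\int_0^1r'(\rho k)u_k\,dk.$$

By (15) and (16), it follows that $\frac1\lambda\int r(u)\,dt+N\ge\iint P\,d\tau\,dk$, where

$$P(\tau,k)=\begin{cases}\mu_kG_k(R-w)+e^{-R}(1-F_k(R-w)),&R<\infty,\\ \mu_kG_k(L-\tau),&R=\infty.\end{cases}$$

We claim that, in each layer,

$$\int_0^LP\,d\tau\ge\int_0^L\max\{ce^{-R},n_k\}\,d\tau-1.\tag{18}$$

This is immediate if $n_k=0$, so assume $n_k>0$.

In Version A, take $s=R-w$ in (11) and multiply by $e^{-w}$. This gives $P\ge ce^{-R}$ on claimed cells. On unclaimed cells, the total shortfall from $n_k$ is at most $\int_0^\infty\mu_k(\gamma_k-G_k)\,ds\le1$. This proves (18).

In Version B, $P=n_k$ on unclaimed cells. Call a claimed cell *short* if $R\le w$ and *long* otherwise. Relative to $\rho e^{-R}$, a short cell has a surplus of $(1-\rho)e^{-R}$, and a long cell has a deficit of at most $(2\rho-1)e^{-R}$.

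Let $t_1<t_2<\cdots$ be the times at which long cells of this layer are claimed, and let $t_0=0$. Within the layer, later cells are strictly cheaper. Hence all cells with $\tau\in[t_m-w,t_m)$ are claimed by time $t_m$. They are short and have $R\le t_m-\tau$.

Every long cell lies in some interval $[t_{m-1},t_m)$, and there it satisfies $R\ge t_m-\tau>w$. An interval that contains a long cell therefore has deficit at most $(2\rho-1)e^{-w}$. It also contains all of $[t_m-w,t_m)$, so its surplus is at least $(1-\rho)(1-e^{-w})$. These two quantities are equal for $\rho=1/(1+e^{-w})$, which proves (18).

Integrating (18) over $k$ gives $\frac1\lambda\int r(u)\,dt+N\ge\Omega-1$. By (5), any feasible offline policy has $\sum_iy_i^*-h\int u^*dt\ge-\kappa$. Its throughput at SNR $\rho S$ is $\int r(\rho u^*)\,dt$. Lemma 5, together with $c\le1$ and $\lambda n_1\le r'(0)$, now gives (17). ∎

### C. Multiple Frames

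It remains to choose the prices so that energy causality holds. For $D\ge1$, divide $[0,D)$ into $J=\lceil D^{2/3}\rceil$ frames $I_1,\dots,I_J$ of length $L=D/J$.

**Theorem 1** *Let $w\ge0$ and $g_w=\min\{\Gamma(he^w),\,1+e^{-w}\}$. There is a deterministic policy with lookahead $w$ that uses no arrival statistics, is feasible for every arrival sequence, and satisfies*

$$\int_0^Dr(u)\,dt\ge\sum_{j=1}^JV_{S/g_w}(I_j)-KD^{2/3},\tag{19}$$

*where $K$ depends only on $S$, $h$ and $\kappa$. Consequently, (7) holds with $g=g_w$. Moreover, for every stationary arrival process and every $S$,*

$$C_w(S)\ge\max\Big\{\frac{C_{\rm off}(S)}{g_w},\ C_{\rm off}(S)-\frac12\log g_w\Big\}.\tag{20}$$

*In particular, these bounds hold for causal policies with $g_0=\Gamma(h)$.*

**Proof:** Use the version with $\rho=1/g_w$. Let $B_1=0$ and $B_{j+1}=B_j+N_j$, where $N_j$ is the value of $N$ in frame $j$. In frame $j$, run (15) and (16) with the price $\lambda(B_j)$, where

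$$\lambda(B)=\Lambda e^{-(B-hL)^+/J},\qquad\Lambda=r'(0)/h.$$

Lemma 6 gives $\theta\le1$ throughout. If $B_j\le hL$, then $\mu_k\le0$ and $n_k=0$ for all $k$, so the transmitter is silent in frame $j$. Otherwise, $hX$ grows by at most $hL<B_j$ in that frame. Thus $Y-hX\ge0$ at all times, and (5) holds.

Let $\Phi(B)=\int_0^B\lambda(B')\,dB'$, so that $\Phi\le\Lambda(hL+J)$. The function $\lambda$ is Lipschitz with constant $\Lambda/J$, and $|N_j|\le(1+h)L$. Hence

$$\lambda(B_j)N_j\le\Phi(B_{j+1})-\Phi(B_j)+\frac{\Lambda(1+h)^2L^2}{2J}.$$

Summing (17) over the frames, the throughput falls short of $\sum_jV_{\rho S}(I_j)$ by at most

$$\Lambda(hL+J)+\tfrac12\Lambda(1+h)^2L^2+J\big(\Lambda(\kappa+2)+r'(0)\big).$$

Since $L\le D^{1/3}$ and $J\le2D^{2/3}$, this proves (19).

For stationary arrivals, take expectations in (19), divide by $D$, and apply Lemma 1. This gives $C_w(S)\ge C_{\rm off}(S/g_w)$ for every $S$, which is (7). Finally, (20) follows from $r(\rho u)\ge\rho r(u)$ and $r(\rho u)\ge r(u)+\frac12\log\rho$. ∎

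## IV. POISSON ARRIVALS: TIGHTNESS IN (7)

In this section, the arrival times form a Poisson process of rate $\nu$, and $A_i=1$. Each arrival is then large enough to use up the whole temperature margin.

**Lemma 8** *With $q=\nu/(1+\nu)$, we have $C_{\rm off}(S)\ge x_q\,r(1)$.*

**Proof:** Fix $x\in(0,x_q)$ and put $v=-\nu^{-1}\log x$. Let $u(t)=0$ if there is an arrival in $(t,t+v]$, and $u(t)=1$ otherwise. Admit $y_i=1-e^{-\min\{v,\,s_i-s_{i-1}\}}$, where $s_0=0$. Then $e^{s_i}y_i$ is the integral of $e^t$ over the silent part of $[s_{i-1},s_i)$, so (4) holds.

By the strong law of large numbers, almost surely,

$$\frac{X(t)}t\to e^{-\nu v}=x,\qquad\frac{Y(t)}t\to\nu\int_0^ve^{-(1+\nu)s}ds=q(1-x^{1/q})>hx.$$

Hence $M=\sup_t(hX(t)-Y(t))$ is almost surely finite. Deleting the first $M/h$ units of transmission time enforces (5) and leaves the long-run throughput $x\,r(1)$ unchanged. Apply Fatou's lemma and let $x\uparrow x_q$. ∎

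**Lemma 9** *For every $w\ge0$,*

$$C_w(S)\le r\Big(\frac{\nu}{h+\nu(1+h)e^{-w}}\Big).$$

**Proof:** Take any feasible policy with lookahead $w$, and set $\theta(t)=0$ for $t<0$. The temperature decays no faster than $e^{-t}$, so

$$y_i\le1-\theta(s_i^-)\le1-e^{-w}\theta\big((s_i-w)^-\big).$$

The process $s\mapsto\theta((s-w)^-)$ is left-continuous and adapted to the arrivals, and hence predictable. For a non-negative predictable process $H$, the Poisson compensation formula [13] states that $\mathbb E\sum_{s_i\le D}H(s_i)=\nu\,\mathbb E\int_0^DH(s)\,ds$. Using this formula, (3) and $\theta\le1$, we obtain

$$\mathbb EY(D)\le\nu D-\nu e^{-w}\big(\mathbb EX(D)+\mathbb EY(D)-1-w\big).$$

By (5), $Y(D)\ge hX(D)-\kappa$. Therefore

$$\big(h+\nu(1+h)e^{-w}\big)\,\mathbb EX(D)\le\nu D+O(1),$$

uniformly over policies. Jensen's inequality completes the proof. ∎

**Theorem 2**

*(a) Fix $h>0$ and $w=0$. For every $0<g<\Gamma(h)$, there is a Poisson arrival process with $C_0(gS)<C_{\rm off}(S)$ for all sufficiently small $S$. Thus $\Gamma(h)$ is the smallest gain in (7). It is also the supremum of $C_{\rm off}(S)/C_0(S)$ over all $S$ and all stationary processes with $C_{\rm off}(S)>0$.*

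*(b) Fix $S>0$ and $w\ge0$. For every $0<g<1+e^{-w}$ and all sufficiently small $h$, there is a Poisson arrival process with $C_w(gS)<C_{\rm off}(S)$. Thus, at each SNR, $1+e^{-w}$ is the smallest gain that is valid for all $h$.*

**Proof:** (a) Choose $q$ with $(q+h)x_q/q>g$, and let $\nu=q/(1-q)$. For $w=0$, the argument of $r$ in Lemma 9 is $q/(q+h)$. Lemmas 8 and 9 give

$$C_{\rm off}(S)\ge\frac{x_q}2\log(1+S),\qquad C_0(gS)\le\frac{gSq}{2(q+h)}.$$

For small $S$, the first bound exceeds the second. The same lemmas give $\liminf_{S\to0}C_{\rm off}(S)/C_0(S)\ge(q+h)x_q/q$. Theorem 1 supplies the matching upper bounds.

(b) Take $\nu=h$. Lemma 9 gives

$$C_w(gS)\le\frac12\log\Big(1+\frac{gS}{1+e^{-w}}\Big)<\frac12\log(1+S).$$

By Lemmas 2 and 8, $C_{\rm off}(S)\ge x_{h/(1+h)}\,r(1)$, which tends to $\frac12\log(1+S)$ as $h\to0$. Theorem 1 shows that the gain $1+e^{-w}$ suffices for all $h$. ∎

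## V. NUMERICAL RESULTS

Evaluating (9) gives the following rounded values.

| $h$ | 0.01 | 0.1 | 1 | 10 |
|---|---|---|---|---|
| $\Gamma(h)$ | 1.95 | 1.73 | 1.29 | 1.05 |
| Worst-case value of a perfect forecast (dB) | 2.9 | 2.4 | 1.1 | 0.2 |

For $h=1$, the supremum is attained near $q=0.36$, that is, at about $0.56$ arrivals per time constant. The offline policy of Lemma 8 then falls silent about $1.9$ time constants before each arrival and has mean power $0.342$. By the proof of Lemma 9, no causal policy sustains a mean power above $0.265$.

The worst case is largest when harvesting produces little heat. For small $h$, a cool transmitter can admit enough energy from one arrival to last about $1/h$ time constants. An offline transmitter pauses briefly before each of these rare arrivals, whereas a causal one must keep a margin in reserve all the time.

A short forecast removes most of the loss. For every $h$, Theorem 1 bounds the remaining loss by $1.4$ dB at $w=1$ and by $0.22$ dB at $w=3$.

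## VI. CONCLUSION

Harvesting heat makes offline knowledge valuable even when the battery is unlimited. Over stationary arrivals and all SNRs, its largest value is exactly the factor $\Gamma(h)$. With lookahead $w$, the largest remaining value over all $h$ is exactly $1+e^{-w}$. For a fixed $h$ together with a fixed SNR or a positive lookahead, Theorem 1 gives only an upper bound on the value of offline knowledge, and we have not determined the best constant.

## REFERENCES

[1] A. Baknina, O. Ozel, and S. Ulukus, "Energy harvesting communications under temperature constraints," *Information Theory and Applications Workshop*, 2016.

[2] O. Ozel, S. Ulukus, and P. Grover, "Energy harvesting transmitters that heat up: Throughput maximization under temperature constraints," arXiv:1509.00836.

[3] A. Baknina, O. Ozel, and S. Ulukus, "Energy harvesting communications under explicit and implicit temperature constraints," arXiv:1709.03488.

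[4] V. Sharma, U. Mukherji, V. Joseph, and S. Gupta, "Optimal energy management policies for energy harvesting sensor nodes," *IEEE Trans. Wireless Commun.*, 2010.

[5] O. Ozel and S. Ulukus, "Achieving AWGN capacity under stochastic energy harvesting," *IEEE Trans. Inf. Theory*, 2012.

[6] D. Shaviv, P.-M. Nguyen, and A. Özgür, "Capacity of the energy harvesting channel with a finite battery," arXiv:1506.02024.

[7] K. Kessel, A. Saberi, A. Shameli, and D. Wajc, "The stationary prophet inequality problem," arXiv:2107.10516.

[8] T. Lu and M. Chen, "Simple and effective dynamic provisioning for power-proportional data centers," arXiv:1112.0442.

[9] A. R. Karlin, M. S. Manasse, L. A. McGeoch, and S. Owicki, "Competitive randomized algorithms for nonuniform problems," *Algorithmica*, 1994.

[10] R. El-Yaniv, R. Kaniel, and N. Linial, "Competitive optimal on-line leasing," *Algorithmica*, 1999.

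[11] M. J. Neely, "Universal scheduling for networks with arbitrary traffic, channels, and mobility," *IEEE Conference on Decision and Control*, 2010.

[12] M. Sion, "On general minimax theorems," *Pacific J. Math.*, 1958.

[13] P. Brémaud, *Point Processes and Queues: Martingale Dynamics*. Springer, 1981.
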